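# The Price of the L1 Synthesis Constraint: A Computational Threshold in Two-View Maximum Margin Learning under Subexponential LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVM_2K uses unlabeled data to keep the scores of two kernel machines close in $L_1$. We ask whether an efficient algorithm can collect the whole saving of labels that this convex constraint offers. We measure closeness in $L_p$ and study the most favourable case: both views have margin $1/C$, and every function in the constrained class is close to a multiple of the label. One labeled example is then statistically sufficient. For every fixed $p\ge2$ it is also sufficient in polynomial time. For every fixed $1\le p<2$, no polynomial time learner improves on guessing by a constant in the worst case with $C^{2-\delta}$ labels, even if it knows the input distribution. This assumes that learning parity with noise (LPN) is hard for circuits of size $2^{n^\beta}$, for some $\beta>1/2$. The exponent $2$ of $C$ is optimal, because an ordinary SVM needs only $O(C^2)$ labels.

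## 1 Introduction

Unlabeled data can show that a function class is essentially small. A learner may then replace the class by a small cover, or skeleton, and spend its labels only on choosing among the members; see Lugosi and Pintér [2] and Balcan and Blum [3]. Szedmak and Shawe-Taylor [1] proposed to obtain this kind of reduction at the cost of an SVM. Their method, SVM_2K, bounds the mean absolute difference between the scores of two views. The resulting class is convex, so its empirical hinge risk can be minimized efficiently.

We show that, under a subexponential LPN assumption, this class can have a trivial skeleton which no efficient learner can exploit. The gap is nearly as large as possible: one label against $C^{2-\delta}$. It occurs for every exponent of disagreement in $[1,2)$ and for no finite exponent $p\ge2$.

For squared disagreement, the reduction in complexity is described by Rosenberg and Bartlett [4] and Kakade and Foster [5]. Agreement of signs is a different, nonconvex constraint; see Blum and Mansour [6]. Cryptographic gaps in supervised sample complexity are classical [7]. The closest earlier results are these.

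- Dughmi and Pour [8] prove a lower bound for learning with a known marginal by hiding one hypothesis among nearly constant ones. Their class is available only through an oracle. Ours has a similar geometry but is given explicitly.
- Neykov [9] gives efficient, nearly minimax estimators over bodies $\{\|Ax\|_p\le1\}$ with $p\ge2$, and low-degree evidence of hardness for general convex bodies.
- Bhattiprolu [10] proves inapproximability of the $L_1\to L_2$ distortion of a subspace. Such a result does not itself bound the number of labels, because labels disclose parts of the optimum.

The proof combines three components:

**Local Fourier analysis of low rank matrices,** a relative of the short code [11]. An incidence argument in the style of Córdoba [12] shows that, for $p<2$, an $\ell_p$ bound prevents small Fourier coefficients from imitating large ones. Large coefficients are decoded from an anchor, as in [13], with the linearity test of [14].

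**Reversible computation** [15], which linear equations can follow gate by gate. This removes every decoded solution except one.

**Masked copies of one secret,** which let a reduction simulate almost $C^2$ labels. We use coset coding with a rank metric code [16, 17] and the key-dependent encryption argument of Applebaum et al. [18].

Section 2 sets up the problem. Section 3 states the theorems and gives the construction, and Section 4 draws the consequences. Appendix A collects standard tools. Appendix B proves the main geometric estimate, which needs no hardness assumption.

## 2 Optimization Framework

An example is a triple $(y,x^1,x^2)$, where $y\in\{-1,1\}$ and each feature vector $x^k$ lies in the unit ball of a Hilbert space. The learner receives $m_L$ labeled and $m_U$ unlabeled independent examples. We omit offsets and write
$$f_k=\langle w_k,x^k\rangle,\qquad f=\tfrac12(f_1+f_2).$$
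For $p\ge1$, $C\ge1$ and $0<D\le1$, let
$$\mathcal F^p_{C,D}=\Big\{f:\ \|w_1\|,\|w_2\|\le C,\quad \big(\mathbb E|f_1-f_2|^p\big)^{1/p}\le D\Big\}.\tag{1}$$
This class is convex and depends only on the input distribution. The case $p=1$ is the class analyzed in [1].

**Definition 1.** A class is *$\varepsilon$-rigid* if for each of its members $f$ there is a real $\alpha$ with
$$P(|f-\alpha y|>\varepsilon)\le\varepsilon .$$
A distribution is a *$(p,C,D,\varepsilon)$-instance* if

1. some pair $(w_1,w_2)$ admissible in (1) has $yf_1\ge1$ and $yf_2\ge1$ almost surely, and
2. $\mathcal F^p_{C,D}$ is $\varepsilon$-rigid.

After clipping to $[-1,1]$, a rigid class is covered in $L_1$, at scale $O(\varepsilon)$, by $O(1/\varepsilon)$ multiples of $y$. The unlabeled data therefore determine the classifier up to its sign and a small error.

Let $\hat{\mathbb E}$ denote the mean over the unlabeled sample, and put $x^+=(x^1,x^2)/2$ and $x^-=(x^1,-x^2)$. For $p\ge2$ we use the following convex problem, in which $Z$ replaces the outer product of $(w_1,w_2)$ with itself:
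$$
\begin{array}{ll}
\text{find} & Z\succeq0\ \text{ with }\ \operatorname{tr}Z\le3C^2,\\
\text{Agreement:} & \hat{\mathbb E}\,\langle x^-,Zx^-\rangle^{p/2}\le2D^p,\\
\text{Margin:} & \langle x^+,Zx^+\rangle\ge1\ \text{ for every unlabeled case.}
\end{array}\tag{2}
$$
The last line relaxes the margin condition of Bennett and Demiriz [19]. The problem lives in the span of the sample, so it needs only the two kernel matrices.

## 3 Theoretical Foundation

**Theorem 2.** *Fix $1\le p<\infty$ and let $\varepsilon\le1/(1300\sqrt p)$. There is a learner that uses one labeled example and $m_U=O_p((C/D)^{2p})$ unlabeled examples and, on every $(p,C,D,\varepsilon)$-instance, has error at most $\varepsilon$ with probability at least $0.9$. If $p\ge2$, it runs in time polynomial in $C/D$, given the kernel matrices.*

The lower bound rests on the following assumption.

**Assumption (subexponential LPN).** There are constants $\vartheta\in(0,\frac12)$ and $\beta\in(\frac12,1)$ such that circuits of size at most $2^{n^\beta}$ have advantage $o(1)$ in distinguishing $(H,Hs+e)$ from $(H,b)$. Here $s\in\mathbb F_2^n$, the matrix $H$ and the vector $b$ are uniform, and $e$ has independent Bernoulli$(\vartheta)$ entries. The number of rows is limited only by the circuit size.

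Hardness of this kind is used in cryptography [20]. The attack of [21] takes time $2^{O(n/\log n)}$.

In the next theorem a learner is any circuit, possibly randomized, that maps a table of the input distribution, a labeled sample and a test input to a label.

**Theorem 3.** *Fix $1\le p<2$ and assume subexponential LPN. There are $c>0$ and a sequence of parameters*
$$C\to\infty,\qquad D=C^{-o(1)},\qquad \varepsilon\le\exp(-(\log C)^c)$$
*with the following property. Let $\delta>0$, and let a learner have size at most $\exp((\log C)^{1+c})$ and use $m_L\le C^{2-\delta}$ labels. For every large $C$ in the sequence, there is a $(p,C,D,\varepsilon)$-instance on which its expected error is at least $\frac12-\delta$.*

*These instances have dimension $O(C^2)$, and their input tables have size polynomial in $C$. Even the larger class $\mathcal F^p_{\infty,D/\varepsilon}$, which has no norm bound, is $\varepsilon$-rigid on them.*

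### 3.1 Learning from One Label

*Proof of Theorem 2.* Put $\theta=1/(320\sqrt p)$. By Appendix A.1, with probability $0.99$ the following hold for all pairs with $\|w_1\|,\|w_2\|\le C$:

- the empirical and true means of $|f_1-f_2|^p$ differ by at most $D^p/2$;
- if $|f|\ge\theta$ on half of the sample, then $P(|f|>\theta/2)\ge1/4$.

Suppose that we have found a pair with
$$\|w_k\|\le5C,\qquad \hat{\mathbb E}|f_1-f_2|^p\le16p^{p/2}D^p,\qquad |f|\ge\tfrac1{10}\text{ on half of the sample.}\tag{3}$$
Divide it by $32\sqrt p$. The resulting $f$ belongs to $\mathcal F^p_{C,D}$ and has $P(|f|>\theta/2)\ge1/4$. Since $\varepsilon\le\theta/4$, the number $\alpha$ given by rigidity satisfies $|\alpha|>\theta/2-\varepsilon\ge\varepsilon$. Hence $\operatorname{sign}f=\operatorname{sign}(\alpha)\,y$ except with probability $\varepsilon$. One label reveals $\operatorname{sign}\alpha$ with probability at least $1-\varepsilon$.

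The target pair satisfies (3). For any $p$, a solution can therefore be found by enumerating sign patterns on the sample and solving a convex problem for each.

For $p\ge2$ we solve (2) instead. It is strictly feasible, as a slightly enlarged outer product of the target plus a small multiple of the identity shows. Draw $(w_1,w_2)\sim N(0,Z)$, in the manner of standard semidefinite rounding [22]. Then:

- the squared norm of the pair has mean at most $3C^2$;
- $\hat{\mathbb E}|f_1-f_2|^p$ has mean at most $2p^{p/2}D^p$;
- at each sample point, $|f|<1/10$ with probability less than $0.08$.

By Markov's inequality, (3) fails with probability at most $3/25+1/8+0.16<1/2$. We can check (3), so seven trials suffice. ∎

### 3.2 Linear Equations that Follow a Computation

From now on $1\le p<2$. Fix $\gamma\in(0,\frac14)$, let $d$ be large and even, and put $r=\lceil d^\gamma\rceil$. Matrices are over $\mathbb F_2$, with $\langle A,X\rangle=\sum_{i,j}A_{ij}X_{ij}$. A *table* is a real function $\varphi$ on the $d\times d$ matrices of rank at most $2r$. Each $d\times d$ matrix $X$ defines the table $\chi_X(A)=(-1)^{\langle A,X\rangle}$.

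**Windows.** A *window* of shape $(a,b)$, with $a,b\le2r$, is a pair $W=(U,V)$ with $U\in\mathbb F_2^{a\times d}$ and $V\in\mathbb F_2^{b\times d}$. A random window is *generic* if $U$ and $V$ are independent and uniform. The *patterns* of $W$ are the $a\times b$ matrices, and $X$ shows the pattern $X|_W=UXV^T$. A table gives each pattern $Y$ the *weight*
$$\mu_W(Y)=\mathbb E_B\,\varphi(U^TBV)(-1)^{\langle B,Y\rangle},$$
where $B\in\mathbb F_2^{a\times b}$ is uniform. We abbreviate $\mu_W[X]=\mu_W(X|_W)$. For $\varphi=\chi_X$, the weight is $1$ at $X|_W$ and $0$ elsewhere. Norms of $\mu_W$ use counting measure.

A *subwindow* is $W'=(RU,SV)$, where $R$ and $S$ have full row rank. A pattern $Y$ of $W$ restricts to the pattern $RYS^T$ of $W'$. By Fourier inversion, the weight of a pattern of $W'$ is the sum of the weights of its extensions to $W$.

A *random reduction* of a window of shape $(j,j)$ replaces $U$ by $RU$, where $R$ is a uniform full rank $(j-1)\times j$ matrix. For shape $(j-1,j)$ it does the same to $V$.

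**Programs.** A *program* is a sequence of steps $g_1,\dots,g_T$ acting on a $d\times d$ matrix. Each step applies an injective partial map of $\{0,1\}^3$ to three fixed cells. An input is *accepted* if every step is defined along its run.

A *step window* for $g_t$ has shape $(r+3,r+3)$. The first three rows of $U$ and of $V$ are the unit vectors of the row and column indices of the three cells. The other rows are uniform. Thus $X|_W$ includes the values of these cells.

On tables $\varphi_0,\dots,\varphi_T$, with weights $\mu^0,\dots,\mu^T$, impose the linear equations
$$\mu^{t-1}_W[X]=\begin{cases}\mu^t_W[g_tX]&\text{if }g_tX\text{ is defined},\\0&\text{otherwise,}\end{cases}\tag{4}$$
for every $t$, every step window $W$ of $g_t$ and every $X$. The pattern $X|_W$ determines whether $g_tX$ is defined, and it determines $(g_tX)|_W$. So there are only $T2^{O(dr)}$ distinct equations, and they can be listed in that time.

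**Cost.** Define a seminorm $\kappa$ on sequences of tables by letting $\kappa^p$ be the sum of the terms $\mathbb E_W\|\mu^t_W\|_p^p$ over the following choices:

- every table, with $W$ generic of each shape $(j,j)$, $r\le j\le2r$, and each shape $(j-1,j)$, $r<j\le2r$;
- for every step $g_t$, the tables $t-1$ and $t$, with $W$ a random step window after $0,1,\dots,5$ random reductions.

There are $\Lambda=(T+1)(2r+1)+12T$ terms.

Let $X_0,\dots,X_T$ be an accepted run. Its tables $\chi_{X_t}$ have $\kappa^p=\Lambda$, and they satisfy (4). Indeed, if $X$ agrees with $X_{t-1}$ in the three cells, then $g_tX-X_t=X-X_{t-1}$. Otherwise both sides of (4) vanish, by injectivity.

Finally, let $\nu$ be the law of $U^TBV$, where $(U,V)$ is generic of shape $(r,r)$ and $B$ is uniform.

**Theorem 4.** *For $1\le p<2$ there is $c_0>0$ such that the following holds for all large $d$, when $T$ is bounded by a fixed polynomial in $d$. Suppose that a program has exactly one accepted run $X_0,\dots,X_T$. Let $\varphi_0,\dots,\varphi_T$ satisfy (4), and let $\alpha$ be a median of $\mu^T_W[X_T]$ for generic $W$ of shape $(r,r)$. Then*
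$$P_{A\sim\nu}\big(|\varphi_0(A)-\alpha\chi_{X_0}(A)|>2^{-c_0r}\kappa\big)\le2^{-c_0r}.$$

The proof is in Appendix B. Note that $\alpha$ depends only on the last table and the last state.

### 3.3 The Hard Instances

Take
$$\gamma=\frac{2\beta-1}4,\qquad n=\frac{d^2}4,\qquad M=2^{dr^2}.$$

**Masked copies.** Appendix A.3 gives a space $\mathcal G$ of $d\times d$ matrices, of dimension $2n$, whose nonzero members have rank greater than $d/2$. Extend a basis $G_1,\dots,G_{2n}$ of $\mathcal G$ to a basis $G_1,\dots,G_{4n}$ of all matrices. Call $\langle G_j,X\rangle$ a *key bit* for $j\le n$, a *work bit* for $n<j\le2n$, and a *mask bit* for $j>2n$.

Draw a uniform secret $s\in\mathbb F_2^n$. For each block $i\le M$, let $X^{(i)}$ have key $s$, zero work bits and independent uniform mask bits.

**Encryption.** A bit $\rho$ is encrypted as $(H,Hs+e+\rho\mathbf 1)$, using $n^2$ fresh LPN rows. Let $\mathrm{Dec}_{s'}(H,b)$ be $1$ if the fraction of ones in $Hs'+b$ exceeds $\vartheta/2+1/4$, and $0$ otherwise. Publish one encryption of $0$ and an encryption of every mask bit.

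By Hoeffding's inequality and a union bound, with probability $1-o(1)$:

- the key $s$ decrypts every ciphertext correctly;
- every $s'\ne s$ decrypts the first ciphertext to $1$, since $H(s+s')+e$ is uniform.

Call such an outcome *good*.

**Programs.** The program of block $i$ depends only on the ciphertexts. It performs the following operations, each of which has a polynomial length implementation by Appendix A.4.

1. Change coordinates so that the cells hold the key, work and mask bits. Check that the work bits are zero.
2. Check that the stored key decrypts the first ciphertext to $0$.
3. Add to each mask bit the decryption of its ciphertext, and check that the result is zero.

Pad the programs to a common length $T=\mathrm{poly}(d)$. In a good outcome, program $i$ accepts only $X^{(i)}$, and all programs end in the same state $(s,0,0)$.

**The subspace.** Give each block its own tables $\varphi_{i,0},\dots,\varphi_{i,T-1}$, and let all blocks share the last table. Together these form a vector $w\in\mathbb R^N$, where
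$$M\le N\le(MT+1)2^{4dr}=M^{1+o(1)}.$$
Let $\Pi$ be the orthogonal projection onto the vectors that satisfy (4) in every block, and let $\kappa_i(w)$ be the cost of block $i$. In a good outcome, the accepted runs give a vector $w^*\in\{-1,1\}^N$ with $\Pi w^*=w^*$.

**Probes.** Each weight $\mu_W(Y)$ is a signed average of coordinates of $w$. It therefore equals $\langle w,\psi\rangle$ for some $\psi$ with $\|\psi\|\le1$. Draw a random *probe* as follows. Choose a block and one of its $\Lambda$ cost terms uniformly. Draw that term's window, say of shape $(a,b)$, and a uniform pattern. Return the corresponding $\psi$ with probability $2^{ab-4r^2}$, and return $0$ otherwise. Then
$$\mathbb E|\langle w,\psi\rangle|^p=\frac{2^{-4r^2}}{\Lambda M}\sum_{i=1}^M\kappa_i(w)^p.\tag{5}$$

**Examples.** Draw a uniform block $i$ and a matrix $A\sim\nu$. Let $e_{i,A}$ be the unit vector of the coordinate $\varphi_{i,0}(A)$. With independent probes $\psi_k$ and independent uniform signs $\sigma_k$, set
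$$x^k=\tfrac13\Pi(2e_{i,A}+\sigma_k\psi_k),\qquad y=\chi_{X^{(i)}}(A).$$
Both feature vectors have norm at most $1$. The table of their distribution can be computed from the ciphertexts in time $\mathrm{poly}(M)$. Put
$$C=3\sqrt N,\qquad D=2\cdot2^{-4r^2/p},\qquad \varepsilon=2^{-c_0r/6}.$$
Since $\log C=\Theta(d^{1+2\gamma})$, these parameters have the sizes stated in Theorem 3 when $c$ is small enough.

**Lemma 5.** *For large $d$, a good outcome gives a $(p,C,D,\varepsilon)$-instance on which $\mathcal F^p_{\infty,D/\varepsilon}$ is $\varepsilon$-rigid.*

*Proof.* Take $w_1=w_2=3w^*$. Then $f_k=2y+\sigma_k\langle w^*,\psi_k\rangle$ and $\langle w^*,\psi_k\rangle\in\{0,1\}$, so $yf_k\ge1$. By (5), $\|f_1-f_2\|_{L_p}\le D$.

Now take any pair with $\|f_1-f_2\|_{L_p}\le D/\varepsilon$. We may assume $w_k=\Pi w_k$. Reversing $\sigma_k$ preserves the distribution, so the triangle inequality gives
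$$\big\|\tfrac13\langle w_k,\psi_k\rangle\big\|_{L_p}\le D/\varepsilon.\tag{6}$$
By (5), the mean of $\kappa_i(w_k)^p$ over the blocks is at most $(6\Lambda/\varepsilon)^p$. Thus $\kappa_i(w_k)\le6\Lambda/\varepsilon^3$ outside a fraction $\varepsilon^2$ of the blocks.

Apply Theorem 4 to the remaining blocks. They share their last table and last state, so one number $\alpha_k$ serves for all of them. Except with probability $\varepsilon^2+\varepsilon^6$,
$$|\langle w_k,e_{i,A}\rangle-\alpha_ky|\le6\Lambda\varepsilon^3\le\varepsilon^2 .$$
By (6), the probe term of $f_k$ exceeds $\varepsilon^2$ in absolute value with probability at most $(D/\varepsilon^3)^p\le\varepsilon^2$. Hence $|f_k-\frac23\alpha_ky|\le2\varepsilon^2$ except with probability $3\varepsilon^2$. Averaging the two views proves rigidity. ∎

### 3.4 Simulating the Labels

*Proof of Theorem 3.* Suppose that, for infinitely many $d$, a learner has expected error below $\frac12-\delta$ on every good outcome. We build a distinguisher for LPN.

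First draw the pairs $(i,A)$ of the $m_L$ labeled examples and of one test example. Let $t=\lfloor d/(2r)\rfloor$. For large $d$ we have $m_L+1\le M^{1-\delta/3}$. The probability that some block is drawn more than $t$ times is therefore at most $M\cdot M^{-\delta t/3}=o(1)$. Reject in that event.

Otherwise, let $\mathcal A_i$ be the span of the matrices drawn in block $i$. Its members have rank at most $tr\le d/2$, so $\mathcal A_i\cap\mathcal G=\{0\}$. For each $j\le n$ we can thus compute a matrix $Q_{ij}\perp\mathcal A_i$ with
$$\langle G_l,Q_{ij}\rangle=\mathbf 1[l=j]\qquad(l\le2n).$$
Draw independent uniform matrices $R_i\in\mathcal G^\perp$, and define implicitly
$$X^{(i)}=R_i+\sum_{j\le n}s_jQ_{ij}.$$
Given $s$ and the sampled pairs, these matrices have exactly the law prescribed in Section 3.3. The label of each sampled pair is $\chi_{R_i}(A)$, which we know.

Each mask bit is a known affine function $\rho=\rho_0+\langle a,s\rangle$ of the secret. To encrypt it, take fresh challenge rows $(H',b')$ and publish
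$$(H,b)=(H'+\mathbf 1a^T,\ b'+\rho_0\mathbf 1).$$
Use unmodified rows for the encryption of $0$. Build the programs, $\Pi$ and the input table from the ciphertexts. These objects are defined for arbitrary ciphertexts. Complete the examples with probes and signs, run the learner, and accept if it predicts the test label.

*If the challenge is LPN,* then $H$ is uniform whatever $a$ is, and $b=Hs+e+\rho\mathbf 1$. Up to total variation $o(1)$, the learner receives a good instance and an independent sample from it. We accept with probability at least $\frac12+\delta-o(1)$.

*If the challenge is uniform,* the ciphertexts are independent of all the $R_i$. With probability $1-o(1)$, the test block contains no labeled example and the test matrix $A$ is nonzero. Then $A\notin\mathcal G$, so $\chi_{R_i}(A)$ is a uniform sign independent of the learner's input. We accept with probability at most $\frac12+o(1)$.

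The distinguisher has size $\mathrm{poly}(M)+\exp((\log C)^{1+c})$. Because $1+2\gamma<2\beta$, we can choose $c$ with $(1+2\gamma)(1+c)<2\beta$. The size is then below $2^{n^\beta}$, which contradicts the assumption. Lemma 5 completes the proof. ∎

## 4 Consequences

Table 1 summarizes the results.

| Learner | $1\le p<2$ | $2\le p<\infty$ |
|---|---|---|
| SVM without unlabeled data | $O(C^2)$ | $O(C^2)$ |
| Semi-supervised, unlimited time | $1$ | $1$ |
| Semi-supervised, polynomial time | more than $C^{2-\delta}$ | $1$ |

*Table 1: Worst case numbers of labels for a fixed error below $1/2$ on $(p,C,D,\varepsilon)$-instances, with the parameter sizes of Theorem 3. The lower bound holds for every $\delta>0$ under subexponential LPN.*

The lower bound covers every efficient use of the unlabeled data. Under the assumption, no efficient procedure can turn the input distribution of each hard instance into a polynomial size skeleton, since $O(\log C)$ labels would then select a good member. Nor can it produce a normalized kernel in which the target has margin $C^{-1+\delta}$.

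The result has limits. The hard kernels are specially constructed, and the theorem says nothing about typical data. It concerns random labels: a learner that could query all the labels of one block would recover the secret. Theorem 2 covers rigid classes and makes no claim about larger skeletons.

## A Appendix: Short Account of the Standard Tools

### A.1 Uniform convergence

For $\|w_k\|\le C$, the classes of functions $f$ and $f_1-f_2$ have Rademacher complexity $O(C/\sqrt{m_U})$. By the contraction and generalization theorems of [23], composing with an $L$-Lipschitz function bounded by $B$ gives uniform deviation $O((LC+B)/\sqrt{m_U})$, at any fixed confidence.

Section 3.1 applies this to $|t|^p$ on $[-2C,2C]$, and to the ramp that is $0$ for $|t|\le\theta/2$ and $1$ for $|t|\ge\theta$. A sample of size $O_p((C/D)^{2p})$ suffices for both.

### A.2 Linearity testing

We use the theorem of Blum, Luby and Rubinfeld [14] in this form. *If a map $h$ between finite $\mathbb F_2$-vector spaces violates $h(u+u')=h(u)+h(u')$ on a fraction $\xi$ of the pairs, then it differs from some linear map on a fraction at most $5\xi$ of the points.*

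**Lemma 6.** *Let $h:\mathbb F_2^d\times\mathbb F_2^d\to\mathbb F_2$ violate additivity in each argument with probability at most $\xi$, all vectors being uniform. Then there is a matrix $X$ with $P(h(u,v)\ne u^TXv)\le165\xi$.*

*Proof.* Let $\ell_v$ be a linear functional nearest to $h(\cdot,v)$. Then $P(h(u,v)\ne\ell_v(u))\le5\xi$. Hence $\ell_{v+v'}(u)\ne\ell_v(u)+\ell_{v'}(u)$ with probability at most $16\xi$. Distinct functionals differ at half of the points, so $\ell_{v+v'}\ne\ell_v+\ell_{v'}$ with probability at most $32\xi$. Apply the theorem again to $v\mapsto\ell_v$. ∎

### A.3 A rank metric code

Following [16], consider the $\mathbb F_2$-linear maps $z\mapsto\sum_{i<d/2}a_iz^{2^i}$ on the field $\mathbb F_{2^d}$. A nonzero polynomial of this form has at most $2^{d/2-1}$ roots. These maps therefore form a space of dimension $d^2/2$ whose nonzero members have rank greater than $d/2$.

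### A.4 Reversible implementation

NOT, controlled NOT and Toffoli gates are steps in the sense of Section 3.2. So is a check that a cell is zero, which is a partial identity map. An invertible linear change of coordinates takes polynomially many controlled NOT gates.

To add $\mathrm{Dec}_{s'}(H,b)$ to a cell, treat the rows in turn. Write the row's entry of $Hs'+b$ in a work bit, add it to a counter, and clear the work bit. Then compare the counter with the threshold, add the outcome to the target cell, and undo the comparison and the counting [15]. This takes $\mathrm{poly}(n)$ gates and $O(\log n)$ work bits, all of which return to zero.

## B Appendix: Proof of Theorem 4

Put
$$\tau=2^{-r/8},\qquad \eta=2^{-(2-p)r/32},\qquad \zeta=8r\eta .$$

For a fixed table, call a subwindow $W'$ of $W$ *$\eta$-faithful* if every pattern $Y'$ of $W'$ has an extension $Y$ such that

- $|\mu_W(Y)-\mu_{W'}(Y')|\le\eta$, and
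- every other extension has weight at most $\eta$ in absolute value.

We call $Y$ the *distinguished* extension.

Faithfulness composes. Suppose $W''$ is $\eta_1$-faithful in $W'$ and $W'$ is $\eta_2$-faithful in $W$. Taking distinguished extensions twice changes the weight by at most $\eta_1+\eta_2$. Any other extension is undistinguished at one of the two stages, so its absolute weight is at most $\eta_1+\eta_2$.

**Lemma 7.** *Let $W$ be a random window of shape $(j,j)$ or $(j-1,j)$, with $j>r$ and $\mathbb E\|\mu_W\|_p^p\le1$. Let $W'$ be its random reduction, and fix a matrix $X$. With probability at least $1-4\eta$, the subwindow $W'$ is $\eta$-faithful and $|\mu_{W'}[X]-\mu_W[X]|\le\eta$.*

*Proof.* The reducing matrix has exactly one nonzero kernel vector $z$, which is uniform among $J=2^j-1\ge2^r$ possibilities. The fibres of restriction are the cosets of $\{zv^T\}$, with $v$ arbitrary, or of the transposed space. Each fibre has at most $2J$ elements. Fibres belonging to different $z$ share at most one pattern.

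Call a pattern *heavy* if its absolute weight exceeds $\tau$. Let $L(Y)$ be $0$ on heavy patterns and $|\mu_W(Y)|$ elsewhere. Then $\|L\|_2^2\le\tau^{2-p}\|\mu_W\|_p^p$, and so $\mathbb E\|L\|_2\le\eta^2$. This is where $p<2$ is essential.

For each $z$, choose a fibre $F_z$ of largest $L$-mass. The size and intersection bounds give
$$\Big\|\frac1J\sum_z\mathbf 1_{F_z}\Big\|_2^2\le\frac{2J^2+J(J-1)}{J^2}\le3 .$$
By Cauchy–Schwarz, $\mathbb E_z\sum_{Y\in F_z}L(Y)\le\sqrt3\,\|L\|_2$. Thus, except with probability $\sqrt3\,\eta$, every fibre has $L$-mass at most $\eta$.

Except with probability $\tau$, we have $\|\mu_W\|_p^p\le1/\tau$, and then there are at most $\tau^{-3}$ heavy patterns. Together with $X|_W$ they form at most $\tau^{-6}$ pairs of distinct patterns. Each pair falls in one fibre with probability at most $1/J\le\tau^8$. So no pair does, except with probability $\tau^2$.

On the remaining event, distinguish in each fibre its heavy pattern, or any pattern if it has none. This proves faithfulness. The fibre of $X|_W$ contains no heavy pattern other than possibly $X|_W$ itself, which proves the second assertion. The total failure probability is at most $\sqrt3\,\eta+\tau+\tau^2\le4\eta$. ∎

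### B.1 Normalization

Since $\alpha$ is a median, Markov's inequality gives $|\alpha|\le2\kappa$. Subtract $\alpha\chi_{X_t}$ from every table $\varphi_t$. Equations (4) remain true, the cost is at most $3\Lambda\kappa$, and $0$ becomes a median of $\mu_W^T[X_T]$.

The case $\kappa=0$ is trivial, so divide by $3\Lambda\kappa$. We now have tables of cost at most $1$, and we must show that the new $\varphi_0$ is small.

By Lemma 7, along a chain of at most $2r$ random reductions starting from a generic square window or a step window, and ending at shape $(r,r)$ or larger, we have for each fixed $X$:

> (∗) With probability at least $1-\zeta$, the last window is $\zeta$-faithful in the first, and the two weights of $X$ differ by at most $\zeta$.

For a step window of $g_t$, this applies to the tables $t-1$ and $t$.

For a generic square window, (∗) also applies to a square subwindow given by *fixed* full rank coefficient matrices. Indeed, a uniform full rank matrix has the law of a fixed one times a uniform invertible matrix. Multiplying a generic window by invertible matrices preserves its law and only renames its patterns.

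### B.2 No matrix has a large typical weight

Let $\omega_t(X)$ be a median of $\mu^t_W[X]$ for generic $W$ of shape $(r,r)$, chosen so that $\omega_T(X_T)=0$. Two independent such windows are subwindows of their concatenation. By (∗), their weights of $X$ differ by at most $2\zeta$ except with probability $2\zeta$. Hence
$$P\big(|\mu^t_W[X]-\omega_t(X)|>2\zeta\big)\le4\zeta.\tag{7}$$

Reduce a step window $W$ of $g_t$ six times to obtain $W'$. Its two coefficient matrices are independent and uniform of full rank $r\times(r+3)$. With probability greater than $1/16$, both are invertible on their last $r$ columns. Conditional on this event, $W'$ is generic.

Suppose $g_tX$ is defined. With probability at least $(1-8\zeta)/16-2\zeta>0$, the estimates in (∗) and (7) hold both for $X$ in table $t-1$ and for $g_tX$ in table $t$. Equation (4) then gives
$$|\omega_{t-1}(X)-\omega_t(g_tX)|\le6\zeta .$$
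If $g_tX$ is undefined, the same argument gives $|\omega_{t-1}(X)|\le3\zeta$. Every run either is rejected or ends at $X_T$. Therefore
$$|\omega_0(X)|\le6T\zeta\qquad\text{for every }X.\tag{8}$$

### B.3 Every large local weight comes from a matrix

We now use only the table $\varphi_0$. Let $W_0$ and $W$ be independent generic windows of shape $(r,r)$, and let $W_2$ be their concatenation. Denote the rows of $W$ by $u_1,\dots,u_r$ and $v_1,\dots,v_r$. Write $W_0[u,v]$ for $W_0$ with the rows $u$ and $v$ appended.

Consider the $r^2+2$ pairs
$$(u_a,v_b)\quad(a,b\le r),\qquad(u_1+u_2,\,v_1),\qquad(u_1,\,v_1+v_2).\tag{9}$$
Let $\mathcal E$ be the event that all the following are $\zeta$-faithful:

- $W$ in $W_2$;
- $W_0$ in $W_0[u,v]$, and $W_0[u,v]$ in $W_2$, for every pair in (9).

By (∗), $\mathcal E$ fails with probability at most $\xi^2:=(2r^2+5)\zeta$. Call $W_0$ *typical* if the conditional failure probability is at most $\xi$. Then $W_0$ is typical with probability at least $1-\xi$.

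Fix a typical $W_0$ and a pattern $Y_0$ of weight $\lambda$, with $|\lambda|>4\zeta$. For each $(u,v)$, take the extension of $Y_0$ to $W_0[u,v]$ of largest absolute weight, breaking ties by a fixed rule. Let $h(u,v)$ be its entry in the last row and last column.

On $\mathcal E$, composition of faithfulness shows that $Y_0$ has a unique heaviest extension $Y_2$ to $W_2$. Its weight is within $2\zeta$ of $\lambda$. For every pair in (9), it restricts to the heaviest extension on $W_0[u,v]$. Let $Y$ be the restriction of $Y_2$ to $W$. Then
$$h(u_a,v_b)=Y_{ab},\qquad h(u_1+u_2,v_1)=Y_{11}+Y_{21},\qquad h(u_1,v_1+v_2)=Y_{11}+Y_{12}.$$
Also $|\mu_{W_2}(Y_2)|>\zeta$, so $Y_2$ is the distinguished extension of $Y$. Hence $|\mu_W(Y)-\lambda|\le3\zeta$.

The displayed identities show that $h$ satisfies the hypothesis of Lemma 6. Let $X$ be the resulting matrix. With probability at least $1-\xi-165r^2\xi>\frac12$ over $W$, the event $\mathcal E$ holds and $Y=X|_W$. Therefore $|\omega_0(X)-\lambda|\le3\zeta$. Together with (8), this gives
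$$\|\mu_{W_0}\|_\infty\le9T\zeta\qquad\text{for every typical }W_0.$$

### B.4 The final estimate

Generate $A\sim\nu$ from the window $W_0$. By Parseval's identity,
$$\mathbb E\big[\varphi_0(A)^2\,\mathbf 1_{W_0\text{ typical}}\big]=\mathbb E\big[\|\mu_{W_0}\|_2^2\,\mathbf 1_{W_0\text{ typical}}\big]\le(9T\zeta)^{2-p}.$$
For every $a>0$, it follows that
$$P\Big(|\varphi_0(A)|>\frac a{3\Lambda}\Big)\le\xi+\frac{9\Lambda^2(9T\zeta)^{2-p}}{a^2}.$$
Both $\xi$ and $\zeta^{2-p}$ are $2^{-\Omega_p(r)}$, whereas $T$ and $\Lambda$ are $2^{o(r)}$. For a small enough $c_0=c_0(p)$ and $a=2^{-c_0r}$, the right side is at most $a$. Undoing the normalization of B.1 proves Theorem 4. ∎

## References

[1] S. Szedmak and J. Shawe-Taylor. Synthesis of maximum margin and multiview learning using unlabeled data. ESANN, 2006.

[2] G. Lugosi and M. Pintér. A data-dependent skeleton estimate for learning. COLT, 1996.

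[3] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *J. ACM*, 2010.

[4] D. Rosenberg and P. Bartlett. The Rademacher complexity of co-regularized kernel classes. AISTATS, 2007.

[5] S. Kakade and D. Foster. Multi-view regression via canonical correlation analysis. COLT, 2007.

[6] A. Blum and Y. Mansour. Efficient co-training of linear separators under weak dependence. COLT, 2017.

[7] R. Servedio. Computational sample complexity and attribute-efficient learning. *J. Comput. Syst. Sci.*, 2000.

[8] S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

[9] M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

[10] V. Bhattiprolu. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531.

[11] B. Barak, P. Kothari and D. Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. ITCS, 2019.

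[12] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.

[13] M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.*, 2001.

[14] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

[15] C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.

[16] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory A*, 1978.

[17] D. Silva and F. Kschischang. Universal secure network coding via rank-metric codes. *IEEE Trans. Inf. Theory*, 2011.

[18] B. Applebaum, D. Cash, C. Peikert and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.

[19] K. Bennett and A. Demiriz. Semi-supervised support vector machines. NIPS, 1998.

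[20] Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO, 2016.

[21] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.

[22] A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.

[23] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
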